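# A Short Proof that Approximate Belief Updating in Max-2-Connected Bayes Networks is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karpas, Shimony and Beimel proved that relative approximation of a marginal probability, with no evidence, is NP-hard in Bayes networks that have at most two directed paths from any node to any other. We give a shorter proof, directly from 3SAT. The network consists of fair coins and one chain of deterministic nodes. All variables are binary, and all tables have constant size.

*Key words:* Bayes network, Complexity, Max-k-connected, Satisfiability

## 1 Introduction

A Bayes network [9] specifies a distribution by means of a directed acyclic graph. Each node $X$ is a random variable with a finite domain $\mathrm{Dom}(X)$, and carries a conditional probability table (CPT) that gives its distribution for each setting of its parents. A setting of all the nodes has probability $\prod_X \Pr(X \mid \mathrm{Parents}(X))$. *Belief updating* asks for the marginals of single nodes, conditioned on observed values called *evidence*. We consider only the *null-evidence* case, in which nothing is observed.

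In unrestricted networks this task is NP-hard, both exactly [2] and approximately [3], so one would like to know which topologies make it easier. Call a network *max-$k$-connected* if no ordered pair of nodes is joined by more than $k$ directed paths. Shimony and Domshlak [10] showed that the null-evidence problem is tractable for $k=1$ and NP-hard to approximate for $k \ge 3$. Karpas, Shimony and Beimel [8] closed the gap by proving hardness of approximation for $k=2$. Theirs is the only earlier proof we know. It starts from Hamiltonicity in bounded-degree graphs, labels edges by positions modulo the number $n$ of vertices, and uses CPTs with up to $(n+1)^8$ rows together with a tree of "and" nodes. A cycle is then traced through the labels and shown to be simple and spanning.

In this note we prove the same theorem from ordinary 3SAT, with no degree bound on the instance, no position labels and no cycle to recover. Each clause gets its own random copies of its variables. A single node tests that these copies satisfy the clause and agree with the preceding copies. A copy is therefore read by at most two nodes, those of its own clause and of the next clause that contains the variable.

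The ingredients are familiar. Fair coins feeding a conjunction of clause tests come from Cooper [2], and the use of zero versus positive probability to rule out relative approximation is standard (see [3]). The network of [8] also obtains its path bound from roots with two children. Replacing a variable by linked copies is a classical device, used for instance by Tovey [11] to leave three occurrences per variable, and by Forney [5] for codes on graphs. Hardness with only two occurrences is known for Boolean formulas [6] and for Boolean constraint systems [4]. None of these results is needed below. Our contribution is the short reduction obtained by placing the equality tests, the clause test and the conjunction in one table.

## 2 Main Result

**Definition** The *relative approximation problem* for max-2-connected Bayes networks, as posed in [8], is the following.

**Input:** A max-2-connected network, one of its nodes $X$, a value $v \in \mathrm{Dom}(X)$, and a tolerance $\epsilon \ge 0$.

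**Output:** A number $p$ satisfying $\Pr(X=v)/(1+\epsilon) \le p \le (1+\epsilon)\Pr(X=v)$.

**Theorem 1** *The relative approximation problem for max-2-connected Bayes networks is NP-hard, however large the tolerance $\epsilon$. This holds even when all nodes are binary and have at most seven parents.*

The only outside fact we use is the NP-completeness of 3SAT [1,7]: given a conjunction of clauses, each a disjunction of at most three literals, decide whether some truth assignment satisfies it.

**Proof of Theorem 1.** Let $\varphi = C_1 \wedge \dots \wedge C_m$ be an instance of 3SAT. Build a network with two kinds of nodes, all with domain $\{T,F\}$.

1. For each clause $C_j$ and each variable $x$ occurring in it, add a parentless node $x_j$ with $\Pr(x_j=T)=1/2$. We call $x_j$ a *copy* of $x$. If $x$ also occurs before $C_j$, and $C_i$ is the last such clause, we call $x_i$ the *predecessor* of $x_j$.

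2. For each clause $C_j$, add a node $s_j$. Its parents are the copies made for $C_j$, their predecessors, and $s_{j-1}$ if $j>1$. Its CPT gives it the value $T$ with probability 1 if the following three conditions hold, and the value $F$ with probability 1 otherwise:
   - (a) $j=1$ or $s_{j-1}=T$;
   - (b) each copy made for $C_j$ has the same value as its predecessor, if it has one;
   - (c) the values of the copies made for $C_j$ satisfy $C_j$.

Listing the copies first and then $s_1,\dots,s_m$ gives a topological order, so the graph is acyclic. There are at most $4m$ nodes, each with at most $3+3+1=7$ parents, so the network can be written down in polynomial time.

For illustration, Fig. 1 shows the network of $(x \vee y) \wedge (\neg x \vee z) \wedge (x \vee \neg z)$, and Table 1 gives the CPT of $s_2$.

```
 y1       x1       x2,z2       x3,z3
   \     /  \     /     \     /
    v   v    v   v       v   v
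     s1 ----> s2 -------> s3
```

Fig. 1. The example network. Two copies with the same children are drawn together.

| $s_1$ | $x_1$ | $x_2$ | $z_2$ | $\Pr(s_2=T \mid s_1,x_1,x_2,z_2)$ |
|---|---|---|---|---|
| $T$ | $F$ | $F$ | $F$ | 1 |
| $T$ | $F$ | $F$ | $T$ | 1 |
| $T$ | $T$ | $T$ | $T$ | 1 |

Table 1. The CPT of $s_2$. Every omitted row has entry 0.

Two properties remain to be checked:

1. The network is max-2-connected.
2. $\Pr(s_m=T)>0$ if and only if $\varphi$ is satisfiable.

For the first, note that a copy $x_j$ has at most two children: $s_j$, and the node of the next clause containing $x$, if there is one. A node $s_j$ has no child other than $s_{j+1}$. Every arc ends on the chain $s_1 \to \dots \to s_m$, so after its first arc a directed path can only follow the chain. A path between two given nodes is thus determined by its first arc, for which there are at most two choices.

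For the second, observe that the values of the copies determine all the $s_j$. By (a), $s_m=T$ exactly when (b) and (c) hold for every $j$. Condition (b) for every $j$ says that all copies of each variable have a common value. Given this, condition (c) for every $j$ says that the common values satisfy $\varphi$. Every setting of the copies has positive probability, so $\Pr(s_m=T)>0$ exactly when $\varphi$ has a satisfying assignment.

Finally, whatever $\epsilon$ is, a valid output $p$ for the query $s_m=T$ is positive if and only if $\Pr(s_m=T)$ is positive. Testing whether $p>0$ therefore decides whether $\varphi$ is satisfiable. $\square$
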